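# The Price of No Feedback in One-Bit Universal Decentralized Estimation of Vectors in Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a vector $\theta\in\mathbb R^d$, $|\theta|\le V$, by $K$ sensors whose noises are independent, zero mean, and bounded, but otherwise unknown. Each sensor sends one bit to a fusion center (FC) through a binary symmetric channel with crossover probability $p<1/2$. The quantizers may use a random seed known to the FC. Let $\rho=1-2p$. If the noise has norm at most $U\le V$, and $K\rho^2$ exceeds a constant times $d\ln(3V/U)$, we show that the minimax mean-squared error (MSE) is, up to absolute constants,

$$\frac{d}{K\rho^2}\Big[U^2+p\,\min\Big\{V^2,\;U^2d,\;U^2\ln\frac{K\rho^2}{d}\Big\}\Big].$$

One round of feedback removes the second term. Thus feedback gains only a constant factor over perfect links, while its gain is unbounded for every fixed $p>0$. For noise in any symmetric convex body, we also find the exact constant in the limit $K\to\infty$ followed by $V\to\infty$ and $p\to1/2$. Without feedback, $K\rho^2$ times the minimax MSE tends to the square of the largest sum of semiaxes of an ellipsoid inscribed in the body. Square-wave quantizers attain this value, and the converse is built from a solution of the wave equation. Both results have counterparts under local differential privacy.

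**Index Terms**—Cramér–Rao bound, distributed estimation, feedback, local privacy, quantization, sensor network.

## I. INTRODUCTION

Suppose that the sensors of a network each report one bit to a fusion center (FC), and that all reports are sent at once. A decentralized estimation scheme (DES) for this network is *universal* if it uses no knowledge of the noise beyond its range and its zero mean. The designer faces two uncertainties: the noise has some range $U$, and the parameter has a range $V$ that may be much larger. With feedback, the FC can locate the parameter roughly and tell the sensors where to look. Without feedback, every quantizer must be useful at all possible locations.

For a scalar parameter, Luo [1] gave a universal DES with mean-squared error (MSE) at most $(U+V)^2/K$. Xiao, Luo, and Giannakis [2] maximized a Cramér–Rao lower bound (CRLB) over the noise distribution and obtained the lower bound $U^2/(4K)$. These bounds agree in order only when $V=O(U)$, which leaves the question of whether the lack of feedback forces the MSE to grow with $V$. Lau and Scarlett posed this question under moment assumptions [3]. For scalar parameters and perfect links, it was recently answered in the negative; see [4], [5], and the concurrent work reviewed in [5]. Higher dimensions and privacy constraints are left open in [4].

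Several related problems have been studied. Feedback improves the leading constant for some known scalar noise families [6], and it improves the rate for sparse vectors [7]. Modulo quantizers estimate vectors from side information at the FC, at the cost of a factor $\log\log K$ [8]. Under local privacy, data in a *known* set are treated in [9] and, through factorization norms, in [10]. For scalar Gaussian data of unknown location, the one-round protocol of [11] loses a logarithmic factor against two rounds, but that loss is not shown there to be necessary.

In this paper, we answer the question for vectors in bounded noise, over both perfect and noisy links. There are two main results.

1. For noise in a ball, and once $K$ is large enough to locate the parameter, we determine the minimax MSE up to absolute constants, jointly in $d,K,U,V$, and the crossover probability $p$ (Theorem 9). At $p=0$ it has order $dU^2/K$. At any fixed $p>0$ it has the order $d(U+V)^2/K$ suggested by [1], until $V/U$ reaches $\sqrt{\min\{d,\ln(K/d)\}}$. Feedback removes this growth.
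2. For noise in any symmetric convex body, we bound the large-$K$ constant with and without feedback (Theorem 4). For large $V$ the bounds differ by the factor $4p(1-p)$, so they become exact as $p\to1/2$. In that limit, the price of no feedback is largest for the ball, where it is asymptotic to $2d/\pi$.

Our analysis follows the two steps of [2]: we express a lower bound through the quantizers and the noise, and then choose unfavorable noise. The new ingredient is that choice. We perturb the noise by the gradient of a wave. Finite propagation speed keeps the perturbation inside the noise range, and conservation of energy limits what any quantizer can see of it at a typical location. For finite $K$, a Chebyshev polynomial replaces the wave. These two devices are borrowed from heat-kernel estimates [12], [13].

## II. DECENTRALIZED ESTIMATION OVER NOISY LINKS

Let $|\cdot|$ be the Euclidean norm and $B$ its unit ball. Let $C=-C\subset\mathbb R^d$ be compact and convex with nonempty interior, and put $U=\max_{x\in C}|x|$. The sensors observe

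$$x_k=\theta+n_k,\qquad k=1,\dots,K,$$

where $|\theta|\le V$ and the $n_k$ are independent, zero mean, and $C$-valued. Their laws are unknown and may differ. We call a law for $x_k$ *admissible* if it arises in this way.

The sensors and the FC share a seed $\omega$ that is independent of the data. Sensor $k$ sends a random sign with mean $s_k(x_k)\in[-1,1]$, where the Borel function $s_k$ may depend on $\omega$. Each link independently flips its sign with a known probability $p\in[0,1/2)$. The received sign $y_k$ therefore satisfies

$$\Pr(y_k=\pm1\mid x_k,\omega)=\tfrac12\big(1\pm\rho s_k(x_k)\big),\qquad \rho=1-2p.$$

The FC computes $\hat\theta$ from $(y_1,\dots,y_K,\omega)$. We always project $\hat\theta$ onto $VB$, which cannot increase the error. Define

$$D=\inf_{\text{DES}}\ \sup_{\theta,\ \text{noise laws}}E|\hat\theta-\theta|^2 .$$

Define $D_{\rm fb}\le D$ in the same way, but allow $s_k$ to depend on $y_1,\dots,y_{k-1}$. We write $\lesssim,\gtrsim,\asymp$ for comparisons up to absolute constants. For $p>0$ we put

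$$\gamma=\frac{\rho^2}{1-\rho^2},\qquad\text{where } 1-\rho^2=4p(1-p).$$

Consider a family of admissible laws $P_{z,t}$ with means $m(z)+At$. Here $z$ is a random location, $t\in[-r,r]^d$, and $A$ is a fixed matrix. Put $\mu_k(z,t)=\int s_k\,dP_{z,t}$. In all the families to which we apply the next proposition, $\mu_k$ is a polynomial in $t$. The Fisher information about $t$ in $y_k$ has trace

$$I_k=\frac{\rho^2|\nabla_t\mu_k|^2}{1-\rho^2\mu_k^2}. \tag{1}$$

In particular, $I_k\le\gamma|\nabla_t\mu_k|^2$ when $p>0$. We use the following form of the van Trees inequality [14].

**Proposition 1:** Suppose the $\mu_k$ are polynomials in $t$. Let $t$ be independent of $z$, with density $\prod_i r^{-1}\cos^2(\pi t_i/2r)$. Then every DES, with or without feedback, has worst-case MSE at least

$$\frac{(\operatorname{tr}A)^2}{\sum_kE\,I_k+d\pi^2/r^2}. \tag{2}$$

*Proof:* Let the observations be i.i.d. with law $P_{z,t}$. Let $g(t,y)$ be the joint density of $t$ and the received signs, given $(z,\omega)$. It vanishes on the boundary of the cube, so integration by parts gives $E\langle\hat\theta-\theta,\nabla_t\ln g\rangle=\operatorname{tr}A$. The score $\nabla_t\ln g$ is the score of the prior plus $K$ martingale differences. Its second moment is thus the denominator of (2). The Cauchy–Schwarz inequality completes the proof. ∎

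**Remark 2:** Our lower bounds allow biased estimators and use identically distributed noise. Some use noise without a pdf. This is inessential: one may shrink that noise slightly and add a small independent noise with a pdf, which the sensors could have added themselves.

**Example 3:** Suppose $C\supset[-R,R]^d$. Let $r<1$ satisfy $rR\sqrt d\le V$. Take $x=R\epsilon/(1+r)$, where the $\epsilon_i$ are independent signs with means $t_i$. This family is admissible, and $\operatorname{tr}A=dR/(1+r)$. Moreover, $\partial_i\mu_k=E[s_k(x)(\epsilon_i-t_i)]/(1-t_i^2)$. As in [15], Bessel's inequality gives

$$\sum_i(1-t_i^2)(\partial_i\mu_k)^2\le1-\mu_k^2 .$$

Hence $I_k\le\rho^2/(1-r^2)$, and

$$D_{\rm fb}\ge\frac{d^2R^2/(1+r)^2}{K\rho^2/(1-r^2)+d\pi^2/r^2}. \tag{3}$$

The information bound in Example 3 holds at every location, so it cannot detect the lack of feedback. In the next section we average over the location instead.

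## III. PERFORMANCE BOUNDS FOR AN ARBITRARY NOISE RANGE

Two measures of the size of $C$ govern the MSE:

$$N=\max\{\operatorname{tr}T:\ T\in\mathbb R^{d\times d},\ TB\subset C\},\qquad Z=\inf\Big\{\sum_j|v_j|:\ C\subset\sum_j[-v_j,v_j]\Big\}.$$

By the polar decomposition, $N$ is the largest sum of semiaxes of a centered ellipsoid inside $C$. The infimum defining $Z$ runs over finite Minkowski sums of segments that contain $C$.

**Theorem 4:** Fix $C$, $p\in[0,1/2)$, and $V>U$. As $K\to\infty$,

$$(1-U/V)^d(1-\rho^2)N^2\le\liminf K\rho^2D\le\limsup K\rho^2D\le N^2, \tag{4}$$

$$(1-\rho^2)Z^2\le\liminf K\rho^2D_{\rm fb}\le\limsup K\rho^2D_{\rm fb}\le Z^2. \tag{5}$$

The upper bounds hold for every $V>0$, and the one in (5) needs only one round of feedback.

We first record dual descriptions of $N$ and $Z$. Let $h_C(\xi)=\max_{x\in C}\langle\xi,x\rangle$ and $C^\circ=\{u:h_C(u)\le1\}$. Define

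$$S=\sup\Big\{\sum_ih_C(\xi_i):\ \sum_i|\langle\xi_i,v\rangle|\le|v|\ \text{ for all }v\Big\}, \tag{6}$$

where the supremum is over finite families $(\xi_i)$.

**Lemma 5:** (a) There is a random pair $(v,u)\in B\times C^\circ$, taking finitely many values, with $N\,E[vu^T]=I$. (b) We have $Z\le S$.

*Proof:* (a) The convex hull of $\{vu^T:v\in B,\ u\in C^\circ\}$ is compact and contains $0$. Suppose it does not contain $I/N$. Separation then gives a matrix $T$ with $\operatorname{tr}T>N$ and $u^TTv\le1$ for all such $v,u$. The latter condition means $TB\subset C$, which contradicts the definition of $N$.

(b) The number $S$ is the 1-summing norm of the identity from $(\mathbb R^d,|\cdot|)$ to $(\mathbb R^d,h_C)$. Pietsch's domination theorem [16, Th. 2.12] provides a random $v\in B$ with $h_C(\xi)\le S\,E|\langle\xi,v\rangle|$ for all $\xi$. Round $v$ to a finitely valued $v'\in B$ within distance $\eta$. Then

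$$h_C(\xi)\le S\,E|\langle\xi,v'\rangle|+S\eta\sum_{l=1}^d|\xi_l| .$$

The right side is the support function of a sum of segments with $\sum_j|v_j|\le S(1+\eta d)$. Let $\eta\to0$. ∎

We next construct the estimators. Periodic quantizers of this kind appear in [17] and [8]. The point here is the choice of their directions and periods.

**Lemma 6:** The upper bounds in (4) and (5) hold.

*Proof:* Fix $\eta\in(0,1)$. Divide $\lceil\eta K\rceil$ sensors evenly among the coordinates. A sensor assigned to coordinate $l$ uses $s(x)=x_l/(U+V)$. Rescaling the averages of these bits gives a pilot estimate $z$. By Hoeffding's inequality, $\theta-z\in\eta C$ except with a probability that is exponentially small in $K$, uniformly in $\theta$ and the noise laws. The exceptional event adds $o(1/K)$ to the MSE. We condition on a value of $z$ outside it, so that $x_k-z\in(1+\eta)C$.

Let $q$ be the square wave of period 4 that equals $1$ on $[0,2)$ and $-1$ on $[-2,0)$. For $\phi$ uniform on $[0,4)$ and $|t-t'|\le2$, we have $E\,q(t-\phi)q(t'-\phi)=1-|t-t'|$. Hence

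$$E\,q(t-\phi)\,q(t_0+1-\phi)=t-t_0\qquad\text{if }|t-t_0|\le1. \tag{7}$$

Each remaining sensor draws from the seed its own $\phi$ and its own pair $(v,u)$ as in Lemma 5(a). It sends $q(\langle u,x_k\rangle/(1+\eta)-\phi)$, which does not involve $z$. The FC forms

$$e_k=\frac{(1+\eta)N}{\rho}\,y_k\,q\Big(\frac{\langle u,z\rangle}{1+\eta}+1-\phi\Big)\,v .$$

By (7), $E[e_k\mid x_k,z]=N\,E[vu^T](x_k-z)=x_k-z$. Also $|e_k|\le(1+\eta)N/\rho$, and the $e_k$ are independent given $z$. Adding their average to $z$ gives $\limsup K\rho^2D\le(1+\eta)^2N^2/(1-\eta)$.

With feedback, the FC broadcasts $z$. Choose nonzero $v_j$ with $C\subset\sum_j[-v_j,v_j]$ and $Z':=\sum_j|v_j|\le Z+\eta$. Each remaining sensor writes

$$\frac{x_k-z}{1+\eta}=\sum_j\beta_jv_j,\qquad|\beta_j|\le1,$$

taking the solution of least norm. The seed selects $j$ with probability $|v_j|/Z'$, and the sensor sends a sign with mean $\beta_j$. Then $e_k=(1+\eta)Z'\rho^{-1}y_kv_j/|v_j|$ has conditional mean $x_k-z$ and norm $(1+\eta)Z'/\rho$. Average as before, and let $\eta\to0$ in both bounds. ∎

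**Lemma 7:** The lower bounds in (4) and (5) hold.

*Proof:* We may assume $p>0$. Fix $\eta\in(0,1)$ and put $\tau=1-\eta$.

We begin with (4). Let $b$ be a smooth pdf supported in $\eta B$. Let $w$ be the solution at time $\tau$ of the wave equation in $\mathbb R^d$ with zero initial displacement and initial velocity $b$. Its Fourier transform is

$$\hat w(\xi)=\hat b(\xi)\,\frac{\sin\tau|\xi|}{|\xi|}.$$

The function $w$ is real and smooth. Waves travel at unit speed [18, Sec. 2.4], so $w$ is supported in $B$. Since $\int w=\hat w(0)=\tau$, the vector field $h=-\nabla w$ satisfies

$$\int h=0,\qquad\int y\,h(y)^Tdy=\tau I,\qquad|\hat h(\xi)|\le1\ \text{ for all }\xi. \tag{8}$$

Choose $T$ with $TB\subset C$ and $\operatorname{tr}T=N$. Let $z$ be uniform on $RB$, where $R=V/U-1$. Define $P_{z,t}$ as the law of $\tau T(z+y)$, where $y$ has density

$$\frac{1_B(y)}{\operatorname{vol}B}+\langle t,h(y)\rangle .$$

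Fix $r$ so small that this function is nonnegative and $|t|\le\eta$ on $[-r,r]^d$. By (8), it is a pdf, and the mean of $P_{z,t}$ is $\tau T(z+\tau t)$. This mean has norm at most $U(R+1)=V$. The noise $\tau T(y-\tau t)$ lies in $\tau(1+\eta)TB\subset C$. So the family is admissible, with $\operatorname{tr}A=\tau^2N$.

Now fix $\omega$. Without feedback, $s_k$ is then a fixed function. Put $f(y)=s_k(\tau Ty)$ for $|y|\le R+1$, and $f(y)=0$ otherwise. For $|z|\le R$,

$$\nabla_t\mu_k(z,t)=\int f(z+y)h(y)\,dy .$$

Plancherel's theorem and (8) give

$$E_z|\nabla_t\mu_k|^2\le\frac{\int f^2}{\operatorname{vol}(RB)}\le\Big(\frac{R+1}{R}\Big)^d=(1-U/V)^{-d}. \tag{9}$$

By (1), (2), and (9), $\liminf KD\ge(1-U/V)^d\tau^4N^2/\gamma$. Letting $\eta\to0$ proves (4).

For (5), take $\xi_1,\dots,\xi_m$ as in (6). Choose $c_i\in\tau C$ with $\langle\xi_i,c_i\rangle=\tau h_C(\xi_i)$. Let $P_t$ put mass $\frac1{2m}\pm\frac12\langle t,\xi_i\rangle$ at $\pm c_i$. For small $r$ this family is admissible, with $A=\sum_ic_i\xi_i^T$. Whatever the earlier bits were,

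$$|\nabla_t\mu_k|=\Big|\sum_i\xi_i\,\frac{s_k(c_i)-s_k(-c_i)}2\Big|\le1$$

by the constraint in (6). Proposition 1 gives $\liminf KD_{\rm fb}\ge\tau^2(\sum_ih_C(\xi_i))^2/\gamma$. Take the supremum over $(\xi_i)$ and $\eta$, and apply Lemma 5(b). ∎

Lemmas 6 and 7 prove Theorem 4.

**Remark 8:** Let $\xi$ be uniform on the unit sphere, and put $\kappa_d=d\,E|\xi_1|$. Then

$$Z\le N\le\kappa_dZ .$$

The first inequality holds because Lemma 5(a) expresses each $x\in C$ as $N\,E[v\langle u,x\rangle]$. For the second, suppose $TB\subset C\subset\sum_j[-v_j,v_j]$. Then $\langle\xi,T\xi\rangle\le\sum_j|\langle v_j,\xi\rangle|$, and we average over $\xi$.

For the ball $UB$ we have $N=dU$, and averaging the constraint in (6) gives $Z\le S\le dU/\kappa_d$. The ball therefore attains the largest possible ratio $N^2/Z^2=\kappa_d^2$. This ratio is $16/\pi^2$ in the plane and $9/4$ in space, and it is asymptotic to $2d/\pi$.

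At the other extreme, the cube $[-R,R]^d$ has $N=dR$. By (3) and Lemma 6, $K\rho^2D\to d^2R^2$ for all $p$ and $V$. For $d=1$ and $p=0$, the limit of $KD$ in our model is thus $U^2$, four times the bound of [2].

## IV. PERFORMANCE BOUNDS FOR A FINITE NETWORK

Theorem 4 lets $K$ grow with $d$ and $V$ fixed, and its lower bounds vanish at $p=0$. For the ball we can remove both limitations. Put

$$\nu=\frac{K\rho^2}{d},\qquad\Lambda=\min\Big\{\frac{V^2}{U^2},\ d,\ \ln\nu\Big\}.$$

**Theorem 9:** There is an absolute constant $c_0$ with the following property. If $C=UB$, $V\ge U$, $0\le p<1/2$, and $\nu\ge c_0\ln(3V/U)$, then

$$D\asymp\frac{U^2}{\nu}\,(1+p\Lambda),\qquad D_{\rm fb}\asymp\frac{U^2}{\nu}. \tag{10}$$

One round of feedback suffices for the second rate.

By scaling, we take $U=1$ in the proofs. We choose $c_0$ large enough that $K\ge2$ and $\Lambda\ge1$.

The upper bound rests on a scalar quantizer. As in [4], it uses a telescoping sum over dyadic scales, and the center enters only in the decoder. We need a version for nonlinear functions and noisy links. Let $\Delta$ be the triangular wave of period 4 with $\Delta(t)=t$ on $[-1,1]$ and $\Delta(t)=2-t$ on $[1,3]$.

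**Lemma 10:** Let $\ell=2^J$ with $J\ge1$ an integer. There is a random one-bit quantizer of $t\in\mathbb R$, depending only on $\ell$, with the following property. For any $t_0$ and any 1-Lipschitz function $\psi$ of period $4\ell$, the FC can compute from the received bit a number $\Psi$ with

$$E\Psi=\psi(t)-\psi(t_0),\qquad E\Psi^2\lesssim\rho^{-2}\big(1+|t-t_0|^3+p\ell^2\big). \tag{11}$$

*Proof:* The seed selects $j\in\{0,\dots,J\}$ with probability $\pi_j\propto2^{-j}+2^{j-J}$. The normalizing sum is at most 4. Put $P=2^{j+2}$, and draw $\alpha,\beta$ independently and uniformly on the circle $\mathbb R/P\mathbb Z$. The sensor sends $s(t)=1$ if $t$ lies in the positively oriented arc $[\alpha,\beta)$, and $s(t)=-1$ otherwise. The law of $s$ is translation invariant, so we may assume $t_0=0$ and $\psi(0)=0$.

Define $\psi_{-1}=0$, $\psi_j(t)=\psi(2^j\Delta(2^{-j}t))$ for $0\le j<J$, and $\psi_J=\psi$. The functions $f_j=\psi_j-\psi_{j-1}$ sum to $\psi$. Each is 2-Lipschitz, has period $P=2^{j+2}$, and vanishes at $0$. For $j\ge1$, it vanishes on all of $[-P/8,P/8]$.

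Represent points of the circle in $[0,P)$. From the received sign $y$, the FC computes

$$\Psi=\frac{4P}{3\pi_j}\,f_j'(\alpha)\,1\Big\{\frac P8<\beta<\frac{7P}8\Big\}\operatorname{sgn}(\beta-\alpha)\cdot\frac{1-y\,s(0)/\rho}{2}.$$

Given the seed, the last factor has mean $1\{s(t)\ne s(0)\}$. Almost surely,

$$\operatorname{sgn}(\beta-\alpha)\,1\{s(t)\ne s(0)\}=1\{\alpha\le t\}-1\{\beta\le t\}.$$

We have $Ef_j'(\alpha)=0$ and $E[f_j'(\alpha)1\{\alpha\le t\}]=f_j(t)/P$. It follows that $E[\Psi\mid j]=f_j(t)/\pi_j$, which gives the first claim.

The last factor of $\Psi$ is bounded by $1/\rho$. When $s(t)=s(0)$, its second moment is $p(1-p)/\rho^2$. Suppose that $j\ge1$ and that the original real number $t$ satisfies $|t|\le2^{j-1}$. Then $\Psi\neq0$ requires both $\alpha$ and $\beta$ to lie in $(P/8,7P/8)$, and this forces $s(t)=s(0)$. Therefore

$$\rho^2E\Psi^2\lesssim\sum_{j=0}^J\frac{4^j}{\pi_j}\Big(p+1\{j=0\text{ or }2^{j-1}<|t|\}\Big).$$

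Use $\pi_j\ge2^{j-J}/4$ for the terms containing $p$, and $\pi_j\ge2^{-j}/4$ for the others. This proves (11). ∎

**Lemma 11:** The upper bounds in (10) hold.

*Proof:* Half of the sensors locate $\theta$ by random Fourier features [19]. They use $s_k(x)=\cos(\langle g_k,x\rangle+\phi_k)$, with $g_k$ standard Gaussian and $\phi_k$ uniform on $[0,2\pi)$. Then $2E\,s_k(x)s_k(z)=e^{-|x-z|^2/2}$. Take a 1-net of $VB$ inside $VB$ with at most $(3V)^d$ points. The FC chooses the net point $z$ that maximizes the average of $2y_ks_k(z)/\rho$.

This average has mean at least $e^{-2}$ at a net point within distance 1 of $\theta$. Its mean is at most $e^{-9/2}$ at every point farther than 4 from $\theta$. By Hoeffding's inequality and a union bound,

$$\Pr(|z-\theta|>4)\le2(3V)^de^{-c\nu d}$$

for an absolute $c>0$. This event adds at most $((3V)^3e^{-c\nu})^d$ to the MSE, which is $\lesssim1/\nu$ if $c_0$ is large. We now condition on a value of $z$ with $|z-\theta|\le4$, so that $|x_k-z|\le5$.

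Each remaining sensor will supply an estimate of $x_k-z$, with squared bias $\lesssim1/\nu$ and second moment $\lesssim d(1+p\Lambda)/\rho^2$. These estimates are independent given $z$. Adding their average to $z$ then gives the bound on $D$. There are two cases.

*Case 1: $\Lambda=\min\{d,\ln\nu\}$.* Let $\ell$ be the least power of two that is at least $\min\{5\sqrt d,10\sqrt{\ln\nu}\}$. The sensor draws $g$ uniformly from $\{\pm1\}^d$ and applies Lemma 10 to $t=\langle g,x_k\rangle$. The FC takes $t_0=\langle g,z\rangle$ and $\psi(t)=\ell\Delta((t-t_0)/\ell)$, and forms $g\Psi$.

Put $\zeta=\langle g,x_k-z\rangle$. Given $x_k$, we have $E[g\zeta]=x_k-z$, $|\zeta|\le5\sqrt d$, and $\Pr(|\zeta|>u)\le2e^{-u^2/50}$. The second-moment bound follows from (11) and $\ell^2\lesssim\Lambda$. The bias is zero if $\ell\ge5\sqrt d$. Otherwise, by Bessel's inequality, its square is at most

$$4E\big[\zeta^2\,1\{|\zeta|>\ell\}\big]\lesssim e^{-\ell^2/100}\le1/\nu .$$

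*Case 2: $\Lambda=V^2$.* Both $x_k$ and $z$ lie in $2VB$. On this ball, the map

$$x\mapsto\tilde x=\big(x,\sqrt{16V^2-|x|^2}\big)$$

is 2-Lipschitz and takes values on the sphere of radius $4V$ in $\mathbb R^{d+1}$. Let $\ell$ be the power of two in $[4V,8V)$. Put $\ell'=2\ell/\pi$ and $\psi(t)=\ell'\sin(t/\ell')$. For $g$ standard Gaussian in $\mathbb R^{d+1}$, integration by parts gives

$$E\big[g\,\psi(\langle g,\tilde x\rangle)\big]=\chi\tilde x,\qquad\chi=e^{-8V^2/\ell'^2}\ge e^{-\pi^2/8}.$$

Apply Lemma 10 with $t=\langle g,\tilde x_k\rangle$ and $t_0=\langle g,\tilde z\rangle$. The first $d$ coordinates of $g\Psi/\chi$ form an unbiased estimate of $x_k-z$. Since $|\tilde x_k-\tilde z|\le10$, (11) and the Cauchy–Schwarz inequality bound its second moment by a constant times $d(1+pV^2)/\rho^2$.

With feedback, the FC broadcasts $z$. The remaining sensors apply the scheme of Case 2 to $x_k-z$, with range 4 and center 0. This gives $D_{\rm fb}\lesssim1/\nu$. ∎

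We turn to the converse. The perturbation in Lemma 7 had to be very small, which is harmless only when $K\to\infty$. We now use a mixture of Gaussians whose weights come from a Chebyshev polynomial.

**Lemma 12:** The lower bounds in (10) hold.

*Proof:* Taking $R=1/\sqrt d$ and $r=1/2$ in (3) gives $D\ge D_{\rm fb}\gtrsim1/\nu$. It remains to show $D\gtrsim p\Lambda/\nu$ when $p>0$ and $\Lambda\ge12$. Put $L=\lfloor\Lambda/6\rfloor\ge2$.

*Step 1: The weights.* Let $Q$ be the polynomial of degree $L-1$ defined by $Q(\cos\phi)=\sin(L\phi)/(L\sin\phi)$. Write

$$xQ(x)=\sum_{j=1}^Lc_jx^j,\qquad M=\sum_j|c_j| .$$

We have $\sum_jc_j=Q(1)=1$. The three-term Chebyshev recurrence gives $M\le3^L/L$.

Put $a_j=e^{-j/L^2}$. For $m\ge1$ and $x=e^{-m/L^2}$,

$$\Big(\sum_jc_ja_j^m\Big)^2=x^2Q(x)^2\le\frac{x^2}{L^2(1-x^2)}=\frac1{L^2(e^{2m/L^2}-1)}\le\frac1{2m}.$$

Consequently,

$$(m+1)\Big(\sum_jc_ja_j^m\Big)^2\le1\qquad\text{for all }m\ge0. \tag{12}$$

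Define

$$w_j=\frac{|c_j|}M,\quad b=\frac1{ML^3},\quad b_j=\pm b\ \text{ with the sign of }c_j,\quad\delta=\frac bM,\quad\sigma_j^2=1-a_j^2-b^2 .$$

Then $w_jb_j=\delta c_j$, and

$$e^{-3L}\le\delta\le b,\qquad a_ia_j+b^2\le1-L^{-2},\qquad0<\sigma_j^2\le2/L. \tag{13}$$

*Step 2: What a quantizer can see.* Let $z,t,G$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $j$ be an independent index with law $(w_j)$, and set

$$X=a_jz+b_jt+\sigma_jG .$$

For a function $f$ with $|f|\le1$, put $F(z,t)=E[f(X)\mid z,t]$ and $\bar F(z)=E[f(X)\mid z]$. We claim that

$$E(F-\bar F)^2\le2\delta^2. \tag{14}$$

Let $e_m$ be the squared norm of the degree-$m$ Hermite component of $f$, so that $\sum_me_m\le1$. If $X',X''$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then $Ef(X')f(X'')=\sum_me_m\varrho^m$. Apply this to two copies of $X$ that share $(z,t)$, and to two copies that share only $z$. The result is

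$$E(F-\bar F)^2=\sum_me_m\sum_{i,j}w_iw_j\big[(a_ia_j+b_ib_j)^m-(a_ia_j)^m\big].$$

Expand the bracket to first order in $b_ib_j$. For $m\ge1$, the linear terms sum to

$$m\delta^2\Big(\sum_jc_ja_j^{m-1}\Big)^2\le\delta^2,$$

by (12). By (13), the Taylor remainder is at most

$$b^4\binom m2(1-L^{-2})^{m-2}\le b^4L^6=\delta^2 ,$$

where we used $\sum_m\binom m2\beta^{m-2}=(1-\beta)^{-3}$. This proves (14).

*Step 3: An admissible family.* Now condition each of $z,t,G$ to have norm at most $5\sqrt d$. Since $Ee^{|G|^2/4}=2^{d/2}$ and $d\ge L\ge2$, each discarded event has probability

$$\epsilon_0\le2^{d/2}e^{-25d/4}\le e^{-5d}\le\delta/50 .$$

Let $\tilde F$ be the analog of $F$ with the truncated $G$. Then $|\tilde F-F|\le2\epsilon_0$ everywhere. Under the truncated law of $(z,t)$, with $\bar F$ unchanged, (14) gives

$$E(\tilde F-\bar F)^2\le(1-\epsilon_0)^{-2}(\sqrt2\,\delta+2\epsilon_0)^2\le3\delta^2. \tag{15}$$

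Put

$$\bar a=\sum_jw_ja_j,\qquad v=\frac{\sqrt L}{15\sqrt d},\qquad\lambda=\frac1\delta\sqrt{\frac d{K\gamma}} .$$

Since $K\gamma/d\ge\nu\ge e^{6L}\ge\delta^{-2}$, we have $\lambda\le1$. Given $(z,t)$, let the observations be i.i.d. Each equals $vX$, with a fresh $j$ and a fresh truncated $G$, with probability $\lambda$. Otherwise it equals $v\bar az$. The mean is

$$\theta=v(\bar az+\lambda\delta t),\qquad|\theta|\le\tfrac23\sqrt L\le V .$$

Since $|a_j-\bar a|\le1/L$, the noise in either branch has norm at most

$$5v\sqrt d\Big(\frac1L+2b+\sqrt{\frac2L}\Big)\le\frac13\big(L^{-1/2}+2L^{-5/2}+\sqrt2\big)<1 .$$

The family is therefore admissible.

*Step 4: The information bound.* Fix $\omega$ and take $f(X)=s_k(vX)$. Given $(z,t)$, the sign $y_k$ has mean $\rho\mu_k$, where

$$\mu_k=(1-\lambda)s_k(v\bar az)+\lambda\tilde F(z,t).$$

Define $\bar\mu_k(z)\in[-1,1]$ by replacing $\tilde F$ with $\bar F$. The $\chi^2$ divergence between signs with means $\rho\mu_k$ and $\rho\bar\mu_k$ is

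$$\frac{\rho^2(\mu_k-\bar\mu_k)^2}{1-\rho^2\bar\mu_k^2}\le\gamma(\mu_k-\bar\mu_k)^2. \tag{16}$$

It bounds their Kullback–Leibler divergence. Without feedback, the $y_k$ are independent given $(z,t,\omega)$. By (15) and (16), the mutual information satisfies

$$I(t;y_1,\dots,y_K\mid z,\omega)\le\sum_kI(t;y_k\mid z,\omega)\le3K\gamma\lambda^2\delta^2=3d .$$

The density of $t$ is at most 1, so its differential entropy is nonnegative. Its conditional entropy given $(y_1,\dots,y_K,z,\omega)$ is thus at least $-3d$. The Gaussian maximum-entropy bound now gives $E|\hat t-t|^2\ge de^{-6}/(2\pi e)$ for every estimator $\hat t$ based on these variables. Taking $\hat t=(\hat\theta/v-\bar az)/(\lambda\delta)$, we obtain

$$D\gtrsim d\,v^2\lambda^2\delta^2\asymp\frac{dL}{K\gamma}\asymp\frac{(1-\rho^2)\Lambda}{\nu}\ge\frac{2p\Lambda}{\nu}. \tag{17}$$

This completes the proof. ∎

Lemmas 11 and 12 prove Theorem 9.

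The converses extend to messages of any length if the sensors must keep their data private. Suppose that sensor $k$ uses a channel $Q_k(y\mid x)$ with a finite output alphabet of arbitrary size. We require $\varepsilon$-local differential privacy [9]: $Q_k(y\mid x)\le e^\varepsilon Q_k(y\mid x')$ for all $y,x,x'$, and for every value of the seed and of any feedback. Let $D^\varepsilon$ and $D^\varepsilon_{\rm fb}$ be the corresponding minimax errors, and put $\gamma_\varepsilon=(e^\varepsilon-1)^2/4$.

**Corollary 13:** (a) Let $C=UB$, $V\ge U$, and $0<\varepsilon\le1$. If $K\varepsilon^2$ exceeds a sufficiently large absolute constant times $d\ln(3V/U)$, then

$$D^\varepsilon\asymp\frac d{K\varepsilon^2}\min\Big\{V^2,\ U^2d,\ U^2\ln\frac{K\varepsilon^2}d\Big\},\qquad D^\varepsilon_{\rm fb}\asymp\frac{dU^2}{K\varepsilon^2}.$$

(b) For any $C$ as in Section II, $V>U$, and $\varepsilon>0$, as $K\to\infty$,

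$$(1-U/V)^d\frac{N^2}{\gamma_\varepsilon}\le\liminf KD^\varepsilon\le\limsup KD^\varepsilon\le N^2\coth^2\frac\varepsilon2 .$$

The same holds for $D^\varepsilon_{\rm fb}$ with $Z$ in place of $N$ and without the factor $(1-U/V)^d$. Both $1/\gamma_\varepsilon$ and $\coth^2(\varepsilon/2)$ are asymptotic to $4/\varepsilon^2$ as $\varepsilon\to0$.

*Proof:* Flipping a sign with probability $p=1/(1+e^\varepsilon)$ is $\varepsilon$-private and gives $\rho=\tanh(\varepsilon/2)$. The upper bounds therefore follow from Lemmas 6 and 11.

For the converse, put $q(y)=\inf_xQ_k(y\mid x)$, so that $\sum_yq(y)\le1$. Privacy allows us to write

$$Q_k(y\mid x)=q(y)\Big[\frac{e^\varepsilon+1}2+\sqrt{\gamma_\varepsilon}\,s_y(x)\Big],\qquad|s_y|\le1 .$$

Every output law thus gives $y$ probability at least $q(y)$. Define $\mu_y$ and $\bar\mu_y$ from $s_y$ as before. In place of (1) and (16), the Fisher information and the $\chi^2$ divergence are at most

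$$\gamma_\varepsilon\sum_yq(y)|\nabla_t\mu_y|^2\qquad\text{and}\qquad\gamma_\varepsilon\sum_yq(y)(\mu_y-\bar\mu_y)^2 .$$

All our estimates of these squares hold for every function bounded by 1. The proofs of Lemma 7 and of (17) therefore apply with $\gamma_\varepsilon\ge\rho^2$ in place of $\gamma$. Likewise, (3) holds with $\gamma_\varepsilon$ in place of $\rho^2$. For $\varepsilon\le1$ we have $\gamma_\varepsilon\asymp\rho^2\asymp\varepsilon^2$, which gives (a). ∎

## V. CONCLUSION

The two scalar bounds in [1] and [2] each describe a regime of the vector problem. Under the assumptions of Theorem 9, the MSE over perfect links is governed by the noise range, as in the lower bound of [2]. Over noisy links without feedback, it is governed by the range of the observations, as in the upper bound of [1], until $V^2/U^2$ reaches $\min\{d,\ln\nu\}$. Feedback changes the order of the MSE exactly when $p\Lambda$ is large.

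For a general symmetric noise range, we have found the exact constant only in the limit of very noisy links or strong privacy. The exact constant at a fixed crossover probability, and the finite-$K$ rate for general bodies, remain open.
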